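# Sequential function approximation with noisy data: sharp error bounds beyond the mean square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential approximation method of Shin, Wu and Xiu, which processes one noisy sample per step. Their mean square error bounds are strengthened to weighted $L^q$ bounds for every $2\le q<\infty$, for arbitrary approximation spaces, sampling measures and regularization parameters. The constant in the limiting error is independent of the dimension of the space, and has the optimal order in both $q$ and the regularization parameter. The smallest covariance eigenvalue enters only through its $q$-th root. For bounded data we determine the worst-case moment generating function of the pointwise error exactly, and deduce bounds in the maximum norm. Under optimal sampling we also obtain the exact worst-case convergence rate in $L^q$. Explicit examples establish the sharpness of the results.

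*Keywords:* Approximation theory, Randomized Kaczmarz method, Noisy data, Martingale inequalities

## 1. Introduction

We consider the recovery of a function $f$ from noisy values at random points, by an element of a linear space $V$ of dimension $N$. The sequential approximation (SA) method of Shin, Wu and Xiu [22], which builds on [23] and on the randomized Kaczmarz method [24], does this while storing only a coefficient vector. The main result of [22] bounds its mean square error. For a general sampling measure, the limiting upper bound is proportional to the reciprocal of the smallest eigenvalue of a covariance matrix [22, Theorem 3.3]. For an optimal measure the bound becomes an equality [22, Theorem 3.7].

The mean square theory has since advanced. The limiting error can be removed by decreasing steps [11,20,25] or by averaging [10], and for consistent systems the residual admits a bound free of the condition number [7]. Higher moments of the Euclidean error are treated in [2,14]. None of these estimates prevents the error from concentrating on a small part of the domain, and converting them to $L^q$ costs a factor $N^{1/2-1/q}$. Bounds for linear functionals and for $\ell^s$ norms of more general stochastic iterations appear in [9,18], but they require a step size that decreases with the order of the moment. For linear regression in the maximum norm, the step allowed in [18] is of order $1/(N^2\log N)$, whereas the SA step is of order $1/N$. For least squares methods, which use the full model matrix, bounds outside $L^2$ can be found in [4,8,16,19].

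In this paper we show that the unmodified SA method loses no power of $N$ and needs no step restriction. Let $\alpha\in(0,1]$ be its relaxation factor. There are three contributions. (1) For every sampling measure and every $q\ge2$, we bound the limiting $L^q$ error by the $L^q$ size of the residual and the noise, with a constant of the optimal order $\sqrt{q\alpha}+q\alpha$. The smallest eigenvalue appears to the optimal power $-1/q$. This also improves the limiting upper bound of [22, Theorem 3.3] in its own norm. (2) For bounded data we find the exact supremum of the moment generating function of the pointwise error, over all spaces, measures and data. (3) Under optimal sampling we show that the initial error decays in $L^q$ at an explicit, unimprovable rate, with a prefactor independent of $N$. Decreasing steps then give an error of order $\sqrt{qN/k}$ after $k$ samples. To our knowledge these results are new.

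The proofs read the iteration backward in time as a martingale, as is done for stochastic gradient descent in [1]. We combine this with a pathwise inequality for all powers of the weights that the method assigns to the samples. Its quadratic case is the classical energy inequality of adaptive filtering, cf. [13]. The use of Schatten norms for products of random contractions follows [14].

Section 2 fixes the setting and Section 3 states the error bounds. Section 4 gives the examples that show their sharpness. The longer proofs are in the appendices.

## 2. Setup

Let $\omega$ be a finite measure on $D\subseteq\mathbb R^d$ and let $f\in L^2_\omega(D)$. Let $\psi_1,\dots,\psi_N$ be an orthonormal basis of $V\subset L^2_\omega(D)$, and let $\mathcal P_V$ be the orthogonal projection onto $V$. We write
$$\Psi=(\psi_1,\dots,\psi_N)^\top,\qquad K(x)=|\Psi(x)|^2,$$
where $|\cdot|$ is the Euclidean norm. The data are
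$$f_k=f(x_k)+\epsilon_k,\qquad k=1,2,\dots,$$
where the pairs $(x_k,\epsilon_k)$ are i.i.d., $x_k$ has distribution $\mu$, and $\mathbb E(\epsilon_k\mid x_k)=0$.

For a random variable $X$ we put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## 3. Sequential approximation methods

### 3.1. General method and its variations

Let $\gamma\ge0$ be an $\omega$-integrable function with $K+\gamma>0$. From an arbitrary $\mathbf c^{(0)}$, the method of [22] computes $p^{(k)}=\langle\mathbf c^{(k)},\Psi\rangle$ by
$$\mathbf c^{(k)}=\mathbf c^{(k-1)}+\frac{f_k-p^{(k-1)}(x_k)}{K(x_k)+\gamma(x_k)}\,\Psi(x_k).\tag{3.1}$$
Method I is the choice $\gamma\equiv\tau$ and Method II is the choice $\gamma=\tau K$, with a constant $\tau\ge0$. For $\tau=0$ both are the randomized Kaczmarz method.

### 3.2. Error analysis

#### 3.2.1. Notations

Define
$$N_*=N+\int_D\gamma\,d\omega,\qquad \varrho=\frac{K+\gamma}{N_*},\qquad d\nu=\varrho\,d\omega,\qquad u=\frac{\Psi}{\sqrt{K+\gamma}}.$$
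Then $\nu$ is a probability measure and
$$\int_Duu^\top d\nu=I/N_*.\tag{3.2}$$
Let
$$\alpha=\sup_D|u|^2,\qquad \theta_n=\frac{\alpha^n}{1-(1-\alpha)^n},\qquad\theta=\theta_2=\frac{\alpha}{2-\alpha}.$$
Taking traces in (3.2) gives $N\le\alpha N_*$. For Method II we have $\varrho=K/N$, $\alpha=1/(1+\tau)$, $\theta=1/(1+2\tau)$ and $\alpha N_*=N$.

Put $u_k=u(x_k)$ and $A_k=I-u_ku_k^\top$, and let
$$\Sigma_q=\mathbb E(I-A_1^q),\qquad r_q=1-\lambda_{\min}(\Sigma_q),\qquad \Lambda=\frac{2-\alpha}{N_*\lambda_{\min}(\Sigma_2)}.$$
The matrices $\Sigma_1$ and $\Sigma_2$ are the matrices $\Sigma$ and $\Sigma_*$ of [22]. As there, $\Sigma_1$ is assumed positive definite. We also assume $\mathbb E(f_1^2/\varrho(x_1))<\infty$.

Let $p_*=\langle\mathbf c_*,\Psi\rangle$ minimize $\int(f-p)^2\varrho^{-1}d\mu$ over $V$. If $\mu=\nu$, then $p_*=\mathcal P_Vf$. The residual and the noise are measured together by
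$$\zeta_k=\frac{f_k-p_*(x_k)}{\sqrt{\varrho(x_k)}},\qquad \mathcal E_q=\Big(\mathbb E\,\frac{|u_1|^2}{\alpha}|\zeta_1|^q\Big)^{1/q}\le\|\zeta_1\|_q.$$

For a possibly random function $g$ and a probability measure $\pi$, let
$$[g]_{q,\pi}=\Big(\mathbb E\int_D\Big|\frac g{\sqrt\varrho}\Big|^qd\pi\Big)^{1/q},\qquad [g]_q=[g]_{q,\nu},\qquad\|g\|_{\infty,\varrho}=\sup_D\frac{|g|}{\sqrt\varrho}.$$
The norm $[g]_q$ increases with $q$, and $[g]_2^2=\mathbb E\|g\|^2_{L^2_\omega}$ is the quantity studied in [22]. The weight disappears when $K+\gamma$ is constant.

Finally, we split the error as
$$p^{(k)}-p_*=T_k+F_k.$$
The fluctuation $F_k$ is the error of the iteration started at $p_*$ with the same data. The transient $T_k$ is the effect of the initial choice.

#### 3.2.2. Errors for the general method (3.1)

With a sufficiently large absolute constant $C_0$, let
$$\kappa_q=\min\big\{(q-1)\sqrt\theta,\ C_0(\sqrt{q\alpha}+q\alpha)\big\}.$$

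**Theorem 3.1.** *Let $2\le q<\infty$ and $\mathcal E_q<\infty$. For every sampling measure $\mu$ and every $k\ge1$,*
$$[F_k]_{q,\mu}\le\kappa_q\,\mathcal E_q,\tag{3.3}$$
*and*
$$[p^{(k)}-p_*]_q\le(\alpha N_*)^{\frac12-\frac1q}\,r_q^{k/q}\,\|p^{(0)}-p_*\|_{L^2_\omega}+\kappa_q\big(\Lambda(1-r_2^k)\big)^{1/q}\mathcal E_q.\tag{3.4}$$
*The two terms in (3.4) bound $[T_k]_q$ and $[F_k]_q$, respectively. Moreover,*
$$\limsup_{k\to\infty}\mathbb E\|p^{(k)}-f\|^2_{L^2_\omega}\le\|f-p_*\|^2_{L^2_\omega}+\theta\,\Lambda^{2/q}\,\mathcal E_q^2.\tag{3.5}$$

**Proof.** See Appendix A. □

Already for $q=2$, (3.5) implies the limiting upper bound of [22, Theorem 3.3]. To see this, use the symbols $\mathbf e,\mathbf e_*,\mathcal E,\lambda^*_{\min}$ of [22, (B.3)–(B.5)], and put $\boldsymbol\delta=\Sigma^{-1}\mathbf e$. Then $p_*=\mathcal P_Vf+\langle\boldsymbol\delta,\Psi\rangle$. Expanding the square in $\mathcal E_2^2$ shows that the right side of (3.5) equals
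$$\|f-\mathcal P_Vf\|^2_{L^2_\omega}+\frac{\mathcal E+2\mathbf e_*^\top\Sigma^{-1}\mathbf e}{\lambda^*_{\min}}-\Big(\frac{\boldsymbol\delta^\top\Sigma_*\boldsymbol\delta}{\lambda^*_{\min}}-|\boldsymbol\delta|^2\Big).$$
This is the bound of [22] minus a nonnegative term. For $q>2$, (3.5) replaces the power $-1$ of the eigenvalue by $-2/q$.

For bounded data the eigenvalue disappears altogether. We call a finite set $Y\subset D$ *norming* if $\|g\|_{\infty,\varrho}\le2\max_Y|g|/\sqrt\varrho$ for all $g\in V$.

**Theorem 3.2.** *Suppose $|\zeta_1|\le B$ almost surely, with $B>0$. For every sampling measure, every $k$, every $y\in D$ and $0\le\lambda<1/\alpha$,*
$$\mathbb E\exp\Big(\pm\frac{\lambda F_k(y)}{B\sqrt{\varrho(y)}}\Big)\le\Phi_\alpha(\lambda):=e^{-\lambda}\prod_{j=0}^\infty\frac1{1-\lambda\alpha(1-\alpha)^j}.\tag{3.6}$$
*If $Y$ is norming and $t>0$, then with probability at least $1-2|Y|e^{-t}$,*
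$$\|F_k\|_{\infty,\varrho}\le2B\big(\sqrt{2\theta t}+\alpha t\big).\tag{3.7}$$

**Proof.** See Appendix B. □

For $\alpha=1$ the right side of (3.6) is $e^{-\lambda}/(1-\lambda)$. Theorem 4.1 will show that $\Phi_\alpha(\lambda)$ cannot be lowered for any $\alpha$ or $\lambda$. Expanding the logarithm gives
$$\log\Phi_\alpha(\lambda)=\sum_{n\ge2}\theta_n\lambda^n/n.\tag{3.8}$$
Thus the factor $1/(1+2\tau)$ in [22, Theorem 3.7] is the variance of the extremal distribution.

#### 3.2.3. Errors for the optimal sampling measure

We now take $\mu=\nu$. This covers the measures of Theorems 3.5, 3.7, 3.9 and F.1 of [22]. In this case the dimensional factor in the first term of (3.4) can be removed.

**Theorem 3.3.** *Let $\mu=\nu$, $N\ge2$ and $2\le q<\infty$, and put*
$$\bar r_q=1-\frac{1-(1-\alpha)^q}{\alpha N_*}.$$
*Then*
$$[p^{(k)}-\mathcal P_Vf]_q\le C(1+q\alpha)\,\bar r_q^{\,k/q}\,[p^{(0)}-\mathcal P_Vf]_q+\kappa_q(1-\bar r_2^{\,k})^{1/q}\,\mathcal E_q.\tag{3.9}$$
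*If in addition $|\zeta_1|\le B$, $Y$ is norming and $q\ge\log|Y|$, then*
$$\big(\mathbb E\|p^{(k)}-\mathcal P_Vf\|_{\infty,\varrho}^q\big)^{1/q}\le C(1+q\alpha)\,\bar r_q^{\,k/q}\,\|p^{(0)}-\mathcal P_Vf\|_{\infty,\varrho}+2e\kappa_qB.\tag{3.10}$$

**Proof.** See Appendix C. □

For Method II and $q=2$, $\bar r_2$ is the rate in [22, Theorem 3.7], and the square of the last term of (3.9) is exactly the last term there. For $\tau=0$ and noiseless data, (3.9) gives, for every space $V$,
$$\limsup_{k\to\infty}\,[f-p^{(k)}]_q\le q\,[f-\mathcal P_Vf]_q .$$

The weight in the norm can be removed by changing the inner product. Let $V\subset L^q_\omega$ have no common zero. By Lewis' theorem [17], $V$ has a basis with
$$\int\psi_i\psi_j\,(K/N)^{q/2-1}d\omega=\delta_{ij},\qquad K=\sum_j\psi_j^2.$$
Apply Method II with $d\omega'=(K/N)^{q/2-1}d\omega$ in place of $\omega$. Then $[g]_q^q=\mathbb E\|g\|^q_{L^q_\omega}$. Hence (3.9) holds in the unweighted norm, with $\mathcal P_V$ the projection in $L^2_{\omega'}$.

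#### 3.2.4. Errors for Method II with increasing $\tau$

For Method II, none of $\nu$, $[\cdot]_q$ and $\mathcal E_q$ depends on $\tau$. The usual step-halving argument therefore removes the limiting error.

**Corollary 3.4.** *Let $d\mu=(K/N)\,d\omega$, $N\ge2$, $2\le q<\infty$ and $k\ge1$. There are $\tau_1\le\dots\le\tau_k$, depending only on $q,N,k$, such that Method II with $\tau_j$ at step $j$ satisfies*
$$[p^{(k)}-\mathcal P_Vf]_q\le Ce^{-k/(4qN)}[p^{(0)}-\mathcal P_Vf]_q+C\sqrt{qN/k}\ \mathcal E_q.$$
*Under the assumptions of (3.10), the same bound holds in the norms of (3.10), with $B$ in place of $\mathcal E_q$.*

**Proof.** See Appendix D. □

The order $\sqrt{N/k}$ cannot be improved in general by any algorithm, even for $q=2$; see [10, Appendix B].

As an illustration, let $V$ consist of the real trigonometric polynomials with frequencies in an arbitrary symmetric subset of $\{-n,\dots,n\}^d$. For the uniform probability measure we have $\varrho=1$. By Bernstein's inequality, the uniform grid with $7dn$ points per coordinate is norming. The uniform distance to the Fourier partial sum is thus at most an exponentially decaying term plus $CB\sqrt{Nd\log(7dn)/k}$.

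## 4. Examples

The examples are solved analytically. All use Method II on $D=[0,1]$, with $\omega$ the Lebesgue measure. In each of them $K=N$, so $\varrho=1$.

### 4.1. The extremal example

Divide $D$ into $N+1$ equal cells, and let $V$ be the space of step functions with mean zero. Take $\mu=\omega$, $f\equiv-1$, no noise and $p^{(0)}=0$. Then $p_*=0$, $F_k=p^{(k)}$ and $B=\mathcal E_q=1$. Let
$$X=\alpha\sum_{j\ge0}(1-\alpha)^j\xi_j,$$
where the $\xi_j$ are independent exponential variables of mean one. This distribution is known from the analysis of additive-increase, multiplicative-decrease algorithms [12].

**Theorem 4.1.** *Fix $\alpha\in(0,1]$ and $y\in D$. In this example,*
$$\sup_{N,k}\mathbb Ee^{\lambda F_k(y)}=\Phi_\alpha(\lambda),\qquad0\le\lambda<1/\alpha,$$
*and, for $q\ge2$,*
$$\sup_{N,k}\,[F_k]_q\ge\|X-1\|_q\ge\max\{q\alpha/e,\ c\sqrt{q\alpha}\}.$$

**Proof.** See Appendix E. □

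Hence (3.6) is exact, and the best constant in (3.3) has order $\sqrt{q\alpha}+q\alpha$, uniformly in $q$ and $\alpha$. For $\tau=0$ it lies between $q/e$ and $q-1$.

### 4.2. The rate and the eigenvalue

Let $V$ be the space of all step functions on $N$ equal cells. Take $f=0$, $\mu=\omega$ and no noise. At each step, a given cell value is multiplied by $1-\alpha$ with probability $1/N$. Therefore $[p^{(k)}]_q=\bar r_q^{\,k/q}[p^{(0)}]_q$, and the rate in (3.9) is attained.

Next take $N=2$ and $f=p^{(0)}=0$, and let $\mu$ give mass $\delta\le1/2$ to the first cell. Then $\Lambda=1/(2\delta)$. Suppose the noise is a random sign on the first cell and zero on the second. Then $\mathcal E_q=\delta^{1/q}$, while $[F_k]_q\ge[F_k]_2\to\sqrt{\theta/2}$. Letting $\delta\to0$ shows that the powers of $\Lambda$ in (3.4) and (3.5) cannot be reduced.

If the noise is a random sign on both cells, the limiting mean square error is $\theta$. The bound of [22] is $\theta/(2\delta)$, whereas (3.5) gives the exact value as $q\to\infty$.

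### 4.3. The range of $q$

Let $1\le q<2$, and let $\psi_1,\dots,\psi_N$ be Rademacher functions. Take $\mu=\omega$, $\tau=0$ and $f=p^{(0)}=0$. Independently of the points, let the noise equal $\pm1$ with probability $1/(2N)$ each, and $0$ otherwise.

With probability at least $1/e$, exactly one of the first $N$ noise values is nonzero, say the $j$-th. Then $F_N=\pm\langle v,\Psi\rangle/\sqrt N$ with $v=A_N\cdots A_{j+1}u_j$. Since $|v|\le1$,
$$\mathbb E|v|^q\ge\mathbb E|v|^2=(1-1/N)^{N-j}\ge1/e.$$
Khintchine's inequality $\|\langle v,\Psi\rangle\|_{L^1}\ge|v|/\sqrt3$ gives $[F_N]_q\ge cN^{-1/2}$. On the other hand, $\mathcal E_q=N^{-1/q}$. Thus for $q<2$ no constant independent of $N$ is possible in (3.3).

## 5. Conclusion

The sequential approximation method is stable in every $L^q$ with $2\le q<\infty$, with constants of optimal order and without any reduction of its step size. For bounded data its pointwise error has an explicit extremal distribution. The bounds compare the iterates with a least squares projection, and not with the best $L^q$ approximation. The exact best constant in (3.3) for $q>2$ and the best order of the prefactor in (3.9) are not determined here.

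## Appendix A. Proof of Theorem 3.1

### A.1. Preliminary

Put $z_k=\sqrt{N_*}\,(\mathbf c^{(k)}-\mathbf c_*)$. From (3.1) and the normal equations for $p_*$,
$$\frac{(p^{(k)}-p_*)(y)}{\sqrt{\varrho(y)}}=\langle z_k,u(y)\rangle,\qquad z_k=A_kz_{k-1}+\zeta_ku_k,\qquad\mathbb E(\zeta_ku_k)=0.$$
Hence
$$z_k=A_k\cdots A_1z_0+\sum_{j=1}^k\zeta_jA_k\cdots A_{j+1}u_j,$$
and the two terms correspond to $T_k$ and $F_k$. Fix $y$ and define
$$b_0=u(y),\qquad b_j=A_jb_{j-1},\qquad w_j=\langle u_j,b_{j-1}\rangle .$$
Reversing the order of the $k$ samples preserves their joint distribution. Therefore
$$\frac{T_k(y)}{\sqrt{\varrho(y)}}\overset{d}{=}\langle z_0,b_k\rangle,\qquad\frac{F_k(y)}{\sqrt{\varrho(y)}}\overset{d}{=}M_k:=\sum_{j=1}^k\zeta_jw_j.\tag{A.1}$$
Let $\mathbb E_{j-1}$ denote expectation given the first $j-1$ samples. Since $\mathbb E_{j-1}(\zeta_jw_j)=\langle\mathbb E(\zeta_ju_j),b_{j-1}\rangle=0$, the sequence $M_k$ is a martingale.

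**Lemma A.1.** *For any initial vector $b_0$, any sample points and any $n\ge2$,*
$$\sum_j|w_j|^n\le\frac{\alpha^{n/2}|b_0|^n}{1-(1-\alpha)^n}.$$
*For $b_0=u(y)$ we have $\sum_j|w_j|^n\le\theta_n$ and $|w_j|\le\alpha$.*

**Proof.** If $b_{j-1}=0$, all subsequent terms vanish. Otherwise put $t=w_j^2/(\alpha|b_{j-1}|^2)\in[0,1]$. Then
$$|b_j|^2=|b_{j-1}|^2-(2-|u_j|^2)w_j^2\le|b_{j-1}|^2\big(1-t+t(1-\alpha)^2\big).$$
By convexity, $|b_j|^n\le|b_{j-1}|^n(1-t+t(1-\alpha)^n)$. Thus
$$|w_j|^n\le\alpha^{n/2}|b_{j-1}|^n\,t\le\frac{\alpha^{n/2}}{1-(1-\alpha)^n}\big(|b_{j-1}|^n-|b_j|^n\big),$$
and the sum telescopes. The last assertions follow from $|b_j|^2\le|u(y)|^2\le\alpha$. □

For a real martingale $M=\sum_{j\le k}\Delta_j$ in $L^q$, $q\ge2$, put
$$S^2=\sum_j\Delta_j^2,\qquad R^2=\sum_j\mathbb E_{j-1}\Delta_j^2,\qquad J^q=\sum_j\mathbb E|\Delta_j|^q.$$
We use the inequalities of Burkholder [6] and of Pinelis [21, Theorem 4.1], respectively:
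$$\|M\|_q\le(q-1)\|S\|_q,\qquad\|M\|_q\le C\big(\sqrt q\,\|R\|_q+qJ\big).\tag{A.2}$$
We also need the second one with $S$ in place of $R$.

**Lemma A.2.** $\|M\|_q\le C(\sqrt q\,\|S\|_q+qJ)$.

**Proof.** Let $s=q/2$ and $G_j=\sum_{i\le j}(\mathbb E_{i-1}\Delta_i^2-2\Delta_i^2)$. The variable $U=G_{j-1}+\mathbb E_{j-1}\Delta_j^2$ is known at time $j-1$. If $U\le0$, then $(G_j)_+=0$. If $U>0$, put $t=s\Delta_j^2/U$. Then $(G_j)_+^s\le U^se^{-2t}$, and convexity gives $(G_{j-1})_+^s\ge U^s(1-\mathbb E_{j-1}t)$. Hence
$$\mathbb E_{j-1}(G_j)_+^s-(G_{j-1})_+^s\le U^s\,\mathbb E_{j-1}(e^{-2t}-1+t).$$
The function $e^{-2t}-1+t$ is nonpositive on $[0,1/2]$ and at most $(2t)^s$ for $t>1/2$. In both cases for $U$, the left side is therefore at most $q^s\,\mathbb E_{j-1}|\Delta_j|^q$. Summing gives $\mathbb E(R^2-2S^2)_+^s\le q^sJ^q$. Thus $\|R\|_q^2\le2\|S\|_q^2+qJ^2$, and (A.2) completes the proof. □

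### A.2. Proof of Theorem 3.1

*The fluctuation at one point.* Take $\Delta_j=\zeta_jw_j$ and define
$$Z(y)^q=\theta^{-1}\,\mathbb E\sum_{j\le k}|\zeta_j|^qw_j^2 .$$
By Hölder's inequality and Lemma A.1,
$$S^q\le\Big(\sum_jw_j^2\Big)^{q/2-1}\sum_j|\zeta_j|^qw_j^2\le\theta^{q/2-1}\sum_j|\zeta_j|^qw_j^2 .$$
Hence $\|S\|_q\le\sqrt\theta\,Z$. Since $|w_j|\le\alpha$ and $\theta\le\alpha$, we also have $J^q\le\alpha^{q-1}Z^q$. This gives
$$qJ\le q^{1/q}(q\alpha)^{1-1/q}Z\le2(\sqrt{q\alpha}+q\alpha)Z.$$
Burkholder's inequality and Lemma A.2 now yield
$$\|M_k\|_q\le\kappa_qZ(y),\qquad\mathbb EM_k^2=\mathbb ES^2\le\theta Z(y)^2.\tag{A.3}$$

*Integration over $y$.* Note that $w_j=\langle A_1\cdots A_{j-1}u_j,u(y)\rangle$. For a fixed vector $v$, the product $A_1\cdots A_{j-1}v$ has the same distribution as $v_{j-1}:=A_{j-1}\cdots A_1v$. Lemma A.1 with $b_0=v$ gives
$$\sum_{j\le k}\mathbb E\int\langle v_{j-1},u(y)\rangle^2d\mu(y)=\mathbb E\sum_{j\le k}\langle v_{j-1},u_j\rangle^2\le\frac{|v|^2}{2-\alpha}.$$
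From (3.2) and $\mathbb E|v_j|^2\le r_2^j|v|^2$ we get
$$\sum_{j\le k}\mathbb E\int\langle v_{j-1},u(y)\rangle^2d\nu(y)\le\frac{|v|^2}{N_*}\sum_{j<k}r_2^j=\Lambda(1-r_2^k)\frac{|v|^2}{2-\alpha}.$$
The pair $(u_j,\zeta_j)$ is independent of $A_1,\dots,A_{j-1}$. In every term of $Z^q$ we may therefore replace it by one independent copy $(v,\zeta)$. Since $\mathbb E(|v|^2|\zeta|^q)/(2-\alpha)=\theta\mathcal E_q^q$, we obtain
$$\int Z^qd\mu\le\mathcal E_q^q,\qquad\int Z^qd\nu\le\Lambda(1-r_2^k)\mathcal E_q^q.\tag{A.4}$$
Together with (A.1) and (A.3), this proves (3.3) and the bound on $[F_k]_q$.

*The transient.* Jensen's inequality for the spectral measure of $A_j$ gives $|A_jv|^q\le|v|^{q-2}\langle A_j^qv,v\rangle$. Hence
$$\mathbb E|A_k\cdots A_1v|^q\le r_q^k|v|^q.\tag{A.5}$$
By (3.2), $\int|\langle v,u\rangle|^qd\nu\le\alpha^{q/2-1}|v|^q/N_*$. Since $|z_0|=\sqrt{N_*}\,\|p^{(0)}-p_*\|_{L^2_\omega}$, the bound on $[T_k]_q$ follows. This proves (3.4).

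Finally, (A.3), (A.4) and Jensen's inequality give $[F_k]_2^2\le\theta\Lambda^{2/q}\mathcal E_q^2$. As $\mathbb EF_k=0$ and $[T_k]_2\to0$, we obtain (3.5). □

## Appendix B. Proof of Theorem 3.2

Put $a_j=\pm\lambda\zeta_jw_j/B$, so that $|a_j|\le\lambda|w_j|<1$. The power series of the logarithm gives
$$e^{a_j}\le(1+a_j)\exp\sum_{n\ge2}\frac{\lambda^n|w_j|^n}{n}.$$
Multiply over $j$, and use Lemma A.1 and (3.8). Almost surely,
$$e^{\pm\lambda M_k/B}\le\Phi_\alpha(\lambda)\prod_{j\le k}(1+a_j).$$
The product has mean one because $\mathbb E_{j-1}a_j=0$. With (A.1), this proves (3.6).

Since $\theta_n\le\alpha^{n-2}\theta$, we have $\log\Phi_\alpha(\lambda)\le\theta\lambda^2/(2(1-\alpha\lambda))$. By Chernoff's method [5, Section 2.4], this implies
$$\mathbb P\big(\pm M_k/B>\sqrt{2\theta t}+\alpha t\big)\le e^{-t}.$$
A union bound over $Y$ and the two signs gives (3.7). □

## Appendix C. Proof of Theorem 3.3

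Write $\eta=1/N_*$, $m=1-\eta$, $r=\bar r_q$ and $s=q/2$. By concavity of $t\mapsto1-(1-t)^q$,
$$I-A_1^q\succeq\frac{1-(1-\alpha)^q}{\alpha}\,u_1u_1^\top .$$
So (3.2) gives $\mathbb EA_1^q\preceq rI$, that is, $r_q\le\bar r_q$. In particular,
$$\Lambda(1-r_2^k)=(2-\alpha)\eta\sum_{j<k}r_2^j\le1-\bar r_2^{\,k},$$
and Theorem 3.1 gives the last term of (3.9). It remains to bound $T_k$.

*A martingale representation.* Draw $y$ from $\nu$, independently of the samples, and include it in the information at time zero. Put $h_j=\langle z_0,u_j\rangle$ and $H=[p^{(0)}-\mathcal P_Vf]_q$. Then $\|h_j\|_q=\|\langle z_0,b_0\rangle\|_q=H$. We have
$$\langle z_0,b_j\rangle=\langle z_0,b_{j-1}\rangle-h_jw_j,\qquad\mathbb E_{j-1}(h_jw_j)=\eta\langle z_0,b_{j-1}\rangle.$$
With $\Delta_j=h_jw_j-\mathbb E_{j-1}(h_jw_j)$, it follows that
$$\langle z_0,b_k\rangle=m^k\langle z_0,b_0\rangle-\sum_{j\le k}m^{k-j}\Delta_j.\tag{C.1}$$

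*The increments.* We claim that for every fixed positive semidefinite matrix $G$,
$$\mathbb E\langle Gb_j,b_j\rangle^s\le\alpha^{s-1}\eta\,r^j\operatorname{tr}G^s.\tag{C.2}$$
Let $W=A_1\cdots A_jGA_j\cdots A_1$. By Jensen's inequality,
$$\langle Gb_j,b_j\rangle^s=\langle Wb_0,b_0\rangle^s\le\alpha^{s-1}\langle W^sb_0,b_0\rangle.$$
The mean of the right side over $y$ is $\alpha^{s-1}\eta\operatorname{tr}W^s$. The Lieb–Thirring inequality [3] states that $\operatorname{tr}(AGA)^s\le\operatorname{tr}(A^{2s}G^s)$ for positive semidefinite $A,G$ and $s\ge1$. Apply it successively to $A_1,\dots,A_j$, using independence and $\mathbb EA_i^q\preceq rI$. This gives $\mathbb E\operatorname{tr}W^s\le r^j\operatorname{tr}G^s$ and proves (C.2).

First choose $G=\eta^{-1}\mathbb E(h_1^2u_1u_1^\top)$, so that $\mathbb E_{j-1}\Delta_j^2\le\eta\langle Gb_{j-1},b_{j-1}\rangle$. For a unit eigenvector $v$ of $G$, the eigenvalue is the mean of $h_1^2$ under the probability density $\langle u_1,v\rangle^2/\eta$. Jensen's inequality, summed over an eigenbasis, gives $\operatorname{tr}G^s\le\alpha H^q/\eta$.

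Next condition on $u_j$ and choose $G=u_ju_j^\top$, for which $\operatorname{tr}G^s\le\alpha^s$. These two applications of (C.2) yield
$$\|\mathbb E_{j-1}\Delta_j^2\|_s\le\eta\alpha\,r^{2(j-1)/q}H^2,\qquad\mathbb E|\Delta_j|^q\le2^q\alpha^{q-1}\eta\,r^{j-1}H^q.\tag{C.3}$$

*Summation.* Let $\beta=\min\{1,q\alpha\}$. The function $g(t)=1-t+t(1-\alpha)^q-(1-t\alpha)^q$ is concave on $[0,1]$, with $g(0)=0$ and $g(\eta/\alpha)=r-m^q$. Also,
$$2g(\tfrac12)=\int_0^{\alpha/2}\!\!\int_0^{\alpha/2}q(q-1)(1-t-t')^{q-2}\,dt\,dt'\ge\frac{\beta^2}{8e},$$
because the integrand is at least $q^2/(2e)$ for $t,t'\le\beta/(2q)$. Since $\eta/\alpha\le1/N\le1/2$, concavity gives the first of the inequalities
$$r-m^q\ge\frac{\eta\beta^2}{22\alpha},\qquad r^{2/q}-m^2\ge\frac2q\,(r-m^q).$$
The second follows from the mean value theorem. For the martingale in (C.1), Minkowski's inequality, (C.3) and the geometric sums now give
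$$\|R\|_q^2\le\frac{\eta\alpha\,r^{2k/q}H^2}{r^{2/q}-m^2}\le\frac{11q\alpha^2}{\beta^2}\,r^{2k/q}H^2,$$
$$J^q\le\frac{2^q\alpha^{q-1}\eta\,r^kH^q}{r-m^q}\le\frac{22(2\alpha)^q}{\beta^2}\,r^kH^q.$$
We have $q\alpha/\beta=\max\{1,q\alpha\}$ and $m\le r^{1/q}$. Thus (A.2) yields
$$\|\langle z_0,b_k\rangle\|_q\le C(1+q\alpha)\,r^{k/q}H,\tag{C.4}$$
which proves (3.9).

*The maximum norm.* Now fix $y$ and let $H=\|p^{(0)}-\mathcal P_Vf\|_{\infty,\varrho}$, so that $|h_j|\le H$ and $|\langle z_0,b_0\rangle|\le H$. We have
$$\mathbb E_{j-1}w_j^2=\eta|b_{j-1}|^2,\qquad w_j^2\le\alpha|b_{j-1}|^2,\qquad\mathbb E|b_{j-1}|^q\le\alpha^sr^{j-1},$$
the last by (A.5). These imply (C.3), and hence (C.4), for this fixed $y$. Also $Z(y)\le B$ by Lemma A.1, so (A.3) gives $\|M_k\|_q\le\kappa_qB$. For any random $g\in V$,
$$\big(\mathbb E\|g\|_{\infty,\varrho}^q\big)^{1/q}\le2|Y|^{1/q}\max_{y\in Y}\big\|g(y)/\sqrt{\varrho(y)}\big\|_q.$$
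Since $|Y|^{1/q}\le e$, we obtain (3.10). □

## Appendix D. Proof of Corollary 3.4

If $q\alpha\le1$, then $1-(1-\alpha)^q\ge q\alpha/2$. Apply (3.9) conditionally on the past, and then Minkowski's inequality. It follows that $n$ further steps with this $\alpha$ turn an error $E$, measured in $[\cdot]_q$, into at most
$$C_1e^{-n\alpha/(2N)}E+C_1\sqrt{q\alpha}\,\mathcal E_q.$$
Fix $a\ge1$ with $C_1e^{-a/2}\le1/2$, and put $n_\ell=\lceil aqN2^\ell\rceil$. Let $L\ge0$ be the largest integer with $n_1+\dots+n_L\le k/2$.

We run stages $\ell=0,\dots,L$ with $\alpha=2^{-\ell}/q$. Stage $\ell\ge1$ has $n_\ell$ steps. Stage $0$ has all the remaining steps, of which there are at least $k/2$. The errors after the stages satisfy
$$E_0\le C_1e^{-k/(4qN)}[p^{(0)}-\mathcal P_Vf]_q+C_1\mathcal E_q,\qquad E_\ell\le\tfrac12E_{\ell-1}+C_12^{-\ell/2}\mathcal E_q.$$
By induction,
$$E_L\le C_1e^{-k/(4qN)}[p^{(0)}-\mathcal P_Vf]_q+4C_12^{-L/2}\mathcal E_q.$$
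Maximality of $L$ gives $2^{-L}\le16aqN/k$, which proves the first assertion. The second follows in the same way from (3.10). □

## Appendix E. Proof of Theorem 4.1

Let $X_i$ be the value of $1+p^{(k)}$ on cell $i$, and number the cells so that $y$ lies in cell $1$. Initially $X_i=1$, and always $\sum_iX_i=N+1$. The kernel $\langle\Psi(x),\Psi(x')\rangle$ equals $N$ on a common cell and $-1$ otherwise. A sample in cell $j$ therefore acts by
$$X_j\mapsto(1-\alpha)X_j,\qquad X_i\mapsto X_i+\alpha X_j/N\quad(i\ne j).$$

Condition on the times at which cell $1$ is sampled, and let $m_k$ be the conditional mean of $X_1$ after $k$ steps. At those times, $m\mapsto(1-\alpha)m$. At the other times the sampled cells are independent and uniform among the remaining $N$, so
$$m\mapsto m+\alpha(N+1-m)/N^2.$$
Fix $t>0$. For $k\le tN$ we have $0\le m_k\le1+2t$, so the last increment is $\alpha/N+O_t(N^{-2})$.

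Count the sampling times of cell $1$ backward from $\lfloor tN\rfloor$ and divide them by $N$. As $N\to\infty$ they converge in distribution to the points in $[0,t]$ of a Poisson process $P$ of rate one. Hence $m_{\lfloor tN\rfloor}$ converges in distribution to
$$(1-\alpha)^{P(t)}+\alpha\int_0^t(1-\alpha)^{P(t')}dt'.$$
As $t\to\infty$, this converges almost surely to a copy of $X$. By Jensen's inequality and Fatou's lemma, every convex $\varphi\ge0$ satisfies
$$\sup_{N,k}\mathbb E\varphi(F_k(y))\ge\mathbb E\varphi(X-1).$$
Since $\mathbb Ee^{\lambda(X-1)}=\Phi_\alpha(\lambda)$, this and (3.6) prove the first assertion. By symmetry of the cells, $[F_k]_q=\|F_k(y)\|_q$, so also $\sup_{N,k}[F_k]_q\ge\|X-1\|_q$.

Conditioning on $\xi_0$ and using Stirling's formula, we find
$$\|X-1\|_q\ge\alpha\|\xi_0-1\|_q\ge\alpha\big(\Gamma(q+1)/e\big)^{1/q}\ge q\alpha/e.$$
This completes the proof if $q\alpha\ge1$. Otherwise let $n=\lfloor1/\alpha\rfloor$, so that $n\alpha\ge1/2$ and $q\le2n$. Put $Q=\xi_0+\dots+\xi_{n-1}$. By exchangeability,
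$$\mathbb E(X-1\mid Q)=\frac{1-(1-\alpha)^n}{n}\,(Q-n),\qquad1-(1-\alpha)^n\ge\frac13.$$
By Stirling's formula and $\log(1+x)\ge x-x^2/2$, the density of $Q$ at $n+t$ is at least $cn^{-1/2}e^{-t^2/(2n)}$ for $0\le t\le3n$. Integrating over $\sqrt{qn}\le t\le2\sqrt{qn}$ gives $\mathbb P(Q-n\ge\sqrt{qn})\ge ce^{-2q}$. Therefore $\|X-1\|_q\ge c\sqrt{q/n}\ge c\sqrt{q\alpha}$. □
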